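\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\wh}{\widehat}
\newcommand{\ov}{\overline}
\newcommand{\Pl}{P_{\mathrm{loss}}}

\begin{document}

\title[Optimal bounds for large loss queueing systems]
{Optimal bounds in Kolmogorov's metric for the Tak\'acs root and for the
loss probability in large queueing systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $G$ be a distribution on $[0,\infty)$ with prescribed moments $\g_1$
and $\g_2>\g_1^2$, let $\rho=1/(\mu\g_1)<1$ and $q=\g_1^2/\g_2$, and let
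$\gamma_G$ be the least positive root of $z=\wh G(\mu-\mu z)$. We determine
the supremum $\omega(\epsilon)$ of $|\gamma_{G_1}-\gamma_{G_2}|$ over pairs
of such distributions at Kolmogorov distance at most $\epsilon$. An upper
bound for it stated by Abramov in 2008 is shown to fail for every choice of
the parameters when $\epsilon$ is small. We express $\omega(\epsilon)$
exactly as a maximum over a three-parameter family of discrete
distributions, and we find the best Lipschitz constant and the best bound
that is independent of $\g_2$. For all values of the parameters,
$\omega(\epsilon)$ lies between $1/26$ and $2$ times
$\min\{\epsilon/((1-\rho)\sqrt q),\sqrt\epsilon,(1-\rho)(1-q)\}$. When one
of the two distributions is known, we find the exact bounds for the other
root. They give the exact asymptotics, as $n\to\infty$, of the least and
greatest loss probabilities in the $GI/M/1/n$ system.
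\end{abstract}
\maketitle

\section{Introduction}\label{sec1}

A formula for a queueing characteristic usually involves the whole
distribution of an interarrival or service time. Observations supply less
than this: a few moments, and an approximation to the distribution function
with a known uniform error. One then has to decide how much of this error
passes to the characteristic. The question is delicate for systems with a
large buffer. Their loss probability behaves as a high power of the root of
a functional equation, so that any error in the root is magnified.

Bounds based on moments alone have a long history. Vasilyev and Kozlov
(see \cite[Section 2]{A08}) found the extreme values of a Laplace--Stieltjes
transform when two moments are given, and Rolski \cite{Rolski} deduced the
extreme values of the root for the $GI/M/1$ queue. Eckberg \cite{Eckberg}
and Whitt \cite{Whitt} treated further moment and support constraints by
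means of Tchebycheff systems \cite{KS}. Chen and Whitt \cite{CW} applied the
same method to the decay rate of the waiting time in $GI/GI/K$ queues. For
the recent state of the two-moment problem for the mean waiting time, see
van Leeuwaarden \cite{vL}. Abramov \cite{A08} proposed to combine two
moments with a constraint in Kolmogorov's metric, and that problem is our
subject.

Let $\cG=\cG(\g_1,\g_2)$ be the class of probability distributions on
$[0,\infty)$ with first two moments $\g_1$ and $\g_2$. Throughout,
$\g_2>\g_1^2$ and $\mu\g_1>1$, and we write
\[
\rho=\frac1{\mu\g_1},\qquad q=\frac{\g_1^2}{\g_2},\qquad
\cK(G_1,G_2)=\sup_{x>0}|G_1(x)-G_2(x)|.
\]
Let $\wh G$ be the Laplace--Stieltjes transform of $G$, and let $\gamma_G$
be the root in $(0,1)$ of Tak\'acs' equation $z=\wh G(\mu-\mu z)$. Let
$\ell$ be this root for the unit mass at $\g_1$. For $0<\epsilon\le1$ put
\begin{equation}\label{omega}
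\omega(\epsilon)=\sup\big\{|\gamma_{G_1}-\gamma_{G_2}|:\
G_1,G_2\in\cG,\ \cK(G_1,G_2)\le\epsilon\big\}.
\end{equation}
This value does not change if we forbid an atom at zero or require
$\cK(G_1,G_2)<\epsilon$ (Lemma \ref{closure}). Rolski's result gives
$\omega(\epsilon)\le(1-q)(1-\ell)$. The main theorem of \cite{A08}, Theorem
2.3 there, asserts that
\begin{equation}\label{claim}
\omega(\epsilon)\le(1-\ell)\epsilon\ \text{ if }\epsilon<1-q,\qquad
\omega(\epsilon)=(1-q)(1-\ell)\ \text{ if }\epsilon\ge1-q.
\end{equation}
The first of these relations is applied to loss systems in \cite{A08} and
to closed networks in \cite{A09}.

Assertion \eqref{claim} is not correct. Write $\delta_x$ for the unit mass
at $x$, take $\mu=1$, and let
\[
G_1=0.97\delta_1+0.02\delta_{100}+0.01\delta_{400},\qquad
G_2=0.01\delta_0+0.97\delta_1+0.02\delta_{300}.
\]
Both distributions belong to $\cG(6.97,1800.97)$, and $\cK(G_1,G_2)=0.01$.
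Since $\wh G_1(0.22)<0.7785$ and $\wh G_2(0.18)>0.8202$, we have
$\gamma_{G_1}<0.78$ and $\gamma_{G_2}>0.82$. The roots differ by more than
$0.04$, while \eqref{claim} allows less than $0.01$. Thus \eqref{claim} has
to be replaced rather than sharpened. We know of no earlier valid
improvement of Rolski's bound for \eqref{omega}.

In this paper we determine $\omega$ (Theorem \ref{main}). It equals
$(1-q)(1-\ell)$ precisely when $\epsilon\ge\max\{q,1-q\}$. For smaller
$\epsilon$ it is a maximum over an explicit three-parameter family of
pairs, in which one distribution has at most three atoms and the other at
most four. We do not have a closed form for this maximum, but we prove that
\begin{equation}\label{three}
\omega(\epsilon)\le\min\big\{\Lambda\epsilon,\ \Omega(\epsilon),\
(1-q)(1-\ell)\big\},
\end{equation}
and that none of the three terms can be reduced. Here
$\Lambda=\lim_{\epsilon\downarrow0}\omega(\epsilon)/\epsilon$ is a supremum
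over the two-point distributions of $\cG$. It always exceeds $1$, so the
first relation in \eqref{claim} fails for small $\epsilon$ in every class
$\cG$. The term $\Omega(\epsilon)=\lim_{\g_2\to\infty}\omega(\epsilon)$ is
the root of an elementary equation. It is the best bound that, like
$(1-\ell)\epsilon$, involves no moment except the first, and it behaves as
$\sqrt{2\epsilon}$ for small $\epsilon$. Moreover, for all $\rho$, $q$ and
$\epsilon$,
\begin{equation}\label{order}
\frac{M(\epsilon)}{26}\le\omega(\epsilon)\le2M(\epsilon),\qquad
M(\epsilon)=\min\left\{\frac{\epsilon}{(1-\rho)\sqrt q},\ \sqrt\epsilon,\
(1-\rho)(1-q)\right\}.
\end{equation}

In applications one of the two distributions, say $F$, is known. Provided
that some member of $\cG$ is at distance less than $\epsilon$ from $F$, we
construct two distributions $F^-$ and $F^+$ that give the exact bounds for
$\gamma_G$ over all $G\in\cG$ with $\cK(G,F)\le\epsilon$ (Theorem
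\ref{centre}). They do not depend on $\mu$. They also give the exact
asymptotics of the least and greatest loss probabilities, constant factors
included.

Two of our tools are classical. Lemma \ref{twopoint} is a case of the
Markov--Krein theorem \cite{KS}, of the kind used in \cite{Eckberg}. The
sign-change argument in Lemma \ref{band} goes back to Karlin and Novikoff
\cite{KN}; see also \cite{DLS}. Distributions that follow the edges of a
band and cross it by jumps or flat pieces occur in the work of Yang and
Zentefis \cite{YZ}. Related extremal elements appear in \cite{HOS} for
majorization and in \cite{KC} for the convex order under a tail envelope.

The paper has three more sections. Section \ref{sec2} contains the lemmas
on the class $\cG$ and ends with the two theorems. Section \ref{sec3} gives
the bounds for loss systems. Section \ref{sec4} treats interarrival
distributions close to the exponential one.

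\section{Extremal properties of distributions of the class $\cG$}
\label{sec2}

In all proofs we choose the unit of time so that $\mu=1$, and we write
\[
a=\g_1=1/\rho,\qquad b=\g_2=a^2/q,\qquad \theta=1-\rho.
\]
Distributions are on $[0,\infty)$ and are identified with their
distribution functions, and $\ov G=1-G$. The class $\cG^*$ consists of the
distributions with mean $a$ and second moment \emph{at most} $b$. It is
convex. It is also weakly compact, because a bound on second moments gives
tightness and uniform integrability.

We begin with some known facts. The function
\[
\Phi_G(s)=\frac{1-\wh G(s)}{s}=\int_0^\infty\e^{-sx}\,\ov G(x)\dd x,
\qquad s>0,
\]
decreases from the mean of $G$ to zero. If the mean exceeds $1$, then
$s_G:=1-\gamma_G$ is the only solution of $\Phi_G(s)=1$. Otherwise we put
$s_G=0$. For $s>0$,
\begin{equation}\label{sign}
s_G\ge s\iff\wh G(s)\le1-s,\qquad s_G\le s\iff\wh G(s)\ge1-s.
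\end{equation}
Hence $s_G$ is weakly continuous in $G$, and it does not increase when
$\wh G$ increases.

If $G$ has mean $m_1>0$ and second moment at most $m_2$, then for $s>0$
\begin{equation}\label{VK}
\e^{-m_1s}\le\wh G(s)\le1-\frac{m_1^2}{m_2}+
\frac{m_1^2}{m_2}\,\e^{-sm_2/m_1}.
\end{equation}
These are the bounds of Vasilyev and Kozlov. The first is Jensen's
inequality. The second is Jensen's inequality for the strictly convex
decreasing function $x\mapsto(1-\e^{-sx})/x$ and the distribution
$x\dd G(x)/m_1$. This also shows that each inequality is strict unless the
corresponding bound is the transform of $G$. In $\cG^*$ the two extremal
distributions are $\delta_a$ and $G_{\max}=(1-q)\delta_0+q\delta_{a/q}$. We
obtain Rolski's bounds
\begin{equation}\label{rolski}
q(1-\ell)\le s_G\le1-\ell,\qquad G\in\cG^*,
\end{equation}
with equality on the left only for $G_{\max}$ and on the right only for
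$\delta_a$. Since $a=\sum_{i\ge0}(1-\ell)^i/(i+1)$ and $1\le i+1\le2^i$, we
also have
\begin{equation}\label{ell}
\theta\le1-\ell\le2\theta.
\end{equation}

The sensitivity of the root is measured by
\[
d_G=1+\mu\wh G'(\mu-\mu\gamma_G)=1+\wh G'(s_G),
\]
which is weakly continuous on $\cG^*$. Put $j(t)=\e^{-t}-1+t$ and
$k(t)=1-(1+t)\e^{-t}$. Comparing derivatives, we find that
\begin{equation}\label{jk}
\tfrac12(1-\e^{-t})^2\le k(t)\le\min\{j(t),\,1-\e^{-t}\},\qquad t\ge0.
\end{equation}
If $s_G>0$, the equation $\wh G(s_G)=1-s_G$ gives
\begin{equation}\label{dk}
s_Gd_G=\int k(s_Gx)\dd G(x).
\end{equation}
For $G$ with mean $a$ it also gives $\int j(s_Gx)\dd G(x)=(a-1)s_G$, and so
\begin{equation}\label{dup}
0<d_G\le\min\{1,a-1\}.
\end{equation}

Let $G_1$ and $G_2$ have mean $a$, and denote by $s_t$ and $d_t$ the values
of $s_G$ and $d_G$ for $G=tG_1+(1-t)G_2$. By the implicit function theorem,
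\begin{equation}\label{segment}
s_{G_1}-s_{G_2}=\int_0^1\frac{\wh G_2(s_t)-\wh G_1(s_t)}{d_t}\dd t.
\end{equation}
The numerator equals $\int_0^\infty s_t\e^{-s_tx}(G_2-G_1)(x)\dd x$, so its
absolute value is at most $\cK(G_1,G_2)$. We shall often take
\begin{equation}\label{split}
G_2=G_1+\epsilon(\delta_0-2\delta_T+\delta_{2T}),
\end{equation}
where $G_1$ has mass at least $2\epsilon$ at $T>0$. This operation
preserves the mean and adds $2\epsilon T^2$ to the second moment. We have
$\cK(G_1,G_2)=\epsilon$, and \eqref{segment} becomes
\begin{equation}\label{splitgap}
s_{G_1}-s_{G_2}=\epsilon\int_0^1\frac{(1-\e^{-s_tT})^2}{d_t}\dd t.
\end{equation}

The first lemma allows us to work in $\cG^*$.

\begin{lem}\label{closure}
The class $\cG$ is weakly dense in $\cG^*$, and
\begin{equation}\label{maxstar}
\omega(\epsilon)=\max\{s_{G_1}-s_{G_2}:\ G_1,G_2\in\cG^*,\
\cK(G_1,G_2)\le\epsilon\}>0.
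\end{equation}
The supremum in \eqref{omega} is the same for pairs that have no atom at
zero and satisfy $\cK(G_1,G_2)<\epsilon$.
\end{lem}

\begin{proof}
The maximum exists, because $\cG^*$ is compact and $\cK$ is weakly lower
semicontinuous. The pair $\delta_a$, $(1-\epsilon)\delta_a+\epsilon
G_{\max}$ shows that it is positive. Take any pair admitted in
\eqref{maxstar} and let $0<t<\epsilon$. Let $G_i^t$ be the image of $G_i$
under the map $x\mapsto(1-t)x+ta$, and form
\[
(1-t)G_i^t+(t-t^2)\delta_a+t^2R_i,\qquad i=1,2.
\]
Here $R_i$ is a gamma distribution with mean $a$, whose variance is chosen
so that the mixture has second moment $b$. The two mixtures belong to
$\cG$ and have no atom at zero. Their distance is at most
$(1-t)\epsilon+t^2<\epsilon$, and they converge weakly to $G_1$ and $G_2$
as $t\downarrow0$.
\end{proof}

The next two lemmas compare transforms.

\begin{lem}\label{twopoint}
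Let $N$ have finite positive variance, and let $s>0$. There is a two-point
distribution $P$ with the same first two moments as $N$ such that
$\wh P(s)=\wh N(s)$ and $\wh P(r)\le\wh N(r)$ for all $r>s$.
\end{lem}

\begin{proof}
Let $m$ and $\sigma^2$ be the mean and variance of $N$. The two-point
distributions with these parameters are
\begin{equation}\label{Px}
P_x=\frac{\sigma^2\delta_x+(m-x)^2\delta_y}{\sigma^2+(m-x)^2},\qquad
y=m+\frac{\sigma^2}{m-x},\quad 0\le x<m.
\end{equation}
By \eqref{VK}, $\wh P_0(s)\ge\wh N(s)>\e^{-ms}=\lim_{x\uparrow m}\wh
P_x(s)$. Hence some $P=P_x$ satisfies $\wh P(s)=\wh N(s)$.

Fix $r>s$. By Rolle's theorem, a nontrivial linear combination of $1$, $t$,
$t^2$, $\e^{-st}$ has at most three real zeros, counted with multiplicity.
We can therefore choose $c_0,\dots,c_3$ so that
\[
R(t)=\e^{-rt}-c_0-c_1t-c_2t^2-c_3\e^{-st}
\]
and $R'$ vanish at $x$ and at $y$. The function $R'''$ has at most one
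zero, and that zero is simple. So $R$ has at most four real zeros counted
with multiplicity, and it does not change sign. Since $R(t)\to+\infty$ as
$t\to-\infty$, we have $R\ge0$. Thus
$\wh N(r)-\wh P(r)=\int R\dd N-\int R\dd P=\int R\dd N\ge0$.
\end{proof}

For a distribution $F$ and a number $\epsilon>0$ put
\[
U=\max\{\ov F-\epsilon,0\},\qquad V=\min\{\ov F+\epsilon,1\}.
\]
The condition $\cK(G,F)\le\epsilon$ means that $U\le\ov G\le V$ on
$[0,\infty)$. For $0<c\le1$ and $T\ge0$, define a distribution $F_{c,T}$ by
\begin{equation}\label{FcT}
\ov F_{c,T}(x)=\begin{cases}
\max\big\{U(x),\min\{c,V(x)\}\big\},&0\le x<T,\\
U(x),&x\ge T.
\end{cases}
\end{equation}
It has bounded support and satisfies $\cK(F_{c,T},F)\le\epsilon$.

\begin{lem}\label{band}
Suppose that the set $\cB$ of distributions $G$ with finite moments $m_1$,
$m_2$ and with $\cK(G,F)\le\epsilon$ is not empty. Then there is a
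distribution $F^-=F_{1,T}$ with mean $m_1$, and its second moment is at
most $m_2$. There is also a distribution $F^+=F_{c,T'}$ that belongs to
$\cB$. For every $G\in\cB$,
\begin{equation}\label{sandwich}
\wh F^-(s)\le\wh G(s)\le\wh F^+(s),\qquad s>0.
\end{equation}
\end{lem}

\begin{proof}
Put $h=m_1-\int_0^\infty U\dd x\ge0$. If $h=0$, then $\cB$ consists of the
single distribution with tail $U$, and we take $T=T'=0$. Let $h>0$.

For fixed $c$, the tail \eqref{FcT} is nondecreasing in $T$ and is at least
$\min\{c,\epsilon\}$ on $[0,T)$. Its integral is continuous in $T$.
Therefore exactly one of the distributions $F_{c,T}$ has mean $m_1$. We
denote it by $F_c$, and note that any corresponding $T$ is at most
$m_1/\min\{c,\epsilon\}$.

Let $F^-=F_1=F_{1,T}$, $G\in\cB$ and $\Delta=\ov G-\ov{F^-}$. Then
$\Delta\le0$ on $[0,T)$, $\Delta\ge0$ on $[T,\infty)$, and
$\int\Delta\dd x=0$. Hence
\[
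\int(x-T)\Delta\dd x\ge0,\qquad\int(\e^{-sx}-\e^{-sT})\Delta\dd x\le0.
\]
The first inequality says that the second moment of $F^-$ is at most
$m_2$. The second says that $\Phi_G\le\Phi_{F^-}$, which is the left half
of \eqref{sandwich}.

The second moment of $F_c$ is continuous in $c\in(0,1]$. Indeed, if
$c_n\to c$, the corresponding $T_n$ are bounded. If $T_n\to T$ along a
subsequence, then the first two moments of $F_{c_n,T_n}$ converge to those
of $F_{c,T}$ by dominated convergence, and so $F_{c,T}=F_c$. Further, the
function $\ov F_c-U$ takes values in $[0,c]$ and has integral $h$. So the
second moment of $F_c$ is at least $\int2x(\ov F_c-U)\dd x\ge h^2/c$, which
is unbounded as $c\downarrow0$. Consequently some $F^+=F_c=F_{c,T'}$ has
second moment $m_2$.

Now let $G\in\cB$ and $\Delta=\ov G-\ov{F^+}$. Let $\xi$ be the smaller of
$T'$ and $\inf\{x\ge0:\ov G(x)\le c\}$. On $[0,\xi)$ we have
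$\ov G\ge\max\{U,c\}$, and on $[\xi,T')$ we have $\ov G\le\min\{c,V\}$.
Thus $\Delta\le0$ on $[\xi,T')$ and $\Delta\ge0$ elsewhere. Let $l$ be the
linear function that agrees with $\e^{-sx}$ at $\xi$ and $T'$, or the
tangent if $\xi=T'$. By convexity, $(\e^{-sx}-l(x))\Delta(x)\ge0$ for all
$x\ge0$. Since $\int\Delta\dd x=\int x\Delta\dd x=0$, integration gives
$\Phi_G\ge\Phi_{F^+}$.
\end{proof}

With these two lemmas we can reduce \eqref{maxstar} to finitely many
parameters. Let $\mathcal E(\epsilon)$ be the family of pairs
\begin{equation}\label{pairs}
G_1=\nu+(\alpha+\beta)\delta_T,\qquad
G_2=\nu+\alpha\delta_0+\beta\delta_y,\qquad T=\frac{\beta y}{\alpha+\beta},
\end{equation}
in which $\alpha,\beta,y>0$, $\max\{\alpha,\beta\}=\epsilon$, the
nonnegative measure $\nu$ is carried by at most two points of $[0,\infty)$,
and $G_2\in\cG$. There are seven parameters and four equations. For such a
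pair $G_1\in\cG^*$ and $\cK(G_1,G_2)=\epsilon$.

\begin{lem}\label{reduction}
If $0<\epsilon\le\max\{q,1-q\}$, then the maximum in \eqref{maxstar} is
attained in $\mathcal E(\epsilon)$.
\end{lem}

\begin{proof}
Take a maximizing pair and write $s_1=s_{G_1}$, $s_2=s_{G_2}$, so that
$s_1>s_2>0$. We make three replacements. None of them violates the
constraints, decreases $s_{G_1}$ or increases $s_{G_2}$. Hence the pair
stays maximizing and keeps the values $s_1$, $s_2$.

First, apply Lemma \ref{band} with $F=G_2$ and the moments of $G_1$, and
replace $G_1$ by $F^-=F_{1,T}$. Then
\[
G_2(x)-G_1(x)=\begin{cases}
\min\{\epsilon,G_2(x)\},&0\le x<T,\\
-\min\{\epsilon,\ov G_2(x)\},&x\ge T.
\end{cases}
\]
Both branches are nondecreasing. So the signed measure $G_2-G_1$ is
nonnegative outside the point $T$. It is not zero, and its total mass and
first moment vanish. Therefore $G_2-G_1=w(Q-\delta_T)$, where $w>0$ and $Q$
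is a distribution with mean $T$ and no atom at $T$. The measure
$\nu=G_1-w\delta_T=G_2-wQ$ is nonnegative, since it agrees with $G_2$ at
$T$ and with $G_1$ elsewhere. Also $\cK(Q,\delta_T)\le\epsilon/w$.

Second, apply Lemma \ref{band} with $F=\delta_T$, the radius $\epsilon/w$
and the moments of $Q$, and replace $Q$ by the resulting $F^+=F_{c,y}$.
Here $U$ and $V$ are constant on $[0,T)$ and on $[T,\infty)$, so $F^+$ is
carried by $\{0,T,y\}$. It has mean $T$ and positive variance. Hence $y>T$,
and both $0$ and $y$ have positive mass. After the common mass at $T$ is
moved into $\nu$, the pair has the form \eqref{pairs} with
$0<\alpha,\beta\le\epsilon$, but with a general $\nu$.

Third, if $\nu$ is neither zero nor a point mass, apply Lemma
\ref{twopoint} with $s=s_2$ to the normalization of $\nu$, and replace
$\nu$ by the corresponding two-point measure. The moments and
$\wh G_2(s_2)$ are unchanged, and $\wh G_1(s_1)$ does not increase. By
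\eqref{sign}, this replacement is also of the required kind.

Suppose that the second moment of $G_2$ is less than $b$. For $y'$ slightly
greater than $y$, put $\beta'=\beta(y-T)/(y'-T)$ and replace
$\beta\delta_y$ in $G_2$ by $\beta'\delta_{y'}+(\beta-\beta')\delta_T$. The
constraints still hold, and $\wh G_2$ strictly increases by convexity. This
contradicts maximality. Thus $G_2\in\cG$.

Finally, suppose that $\cK(G_1,G_2)=\max\{\alpha,\beta\}<\epsilon$. Since
\begin{equation}\label{threshold}
\cK(\delta_a,G_{\max})=\max\{q,1-q\},
\end{equation}
our pair differs from $(\delta_a,G_{\max})$. For small $t>0$ the pair
$(1-t)G_1+t\delta_a$, $(1-t)G_2+tG_{\max}$ satisfies the constraints. By
the strictness in \eqref{VK}, it has a greater difference of roots. This is
again a contradiction.
\end{proof}

We turn to explicit bounds. Let $P_x$, $0\le x<\g_1$, be the two-point
distributions \eqref{Px} of the class $\cG$, and define
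\begin{equation}\label{Lambda}
\Lambda=\sup_{0\le x<\g_1}\frac1{1+\mu\wh P_x'(\mu-\mu\gamma_{P_x})}.
\end{equation}

\begin{lem}\label{lipschitz}
We have $\Lambda=\max_{G\in\cG^*}1/d_G$ and
\begin{equation}\label{Lbounds}
1<\frac1{1-\ell/\rho}\le\Lambda\le1+\frac1{(1-\rho)\sqrt q}.
\end{equation}
Moreover, $\omega(\epsilon)\le\Lambda\epsilon$ for all $\epsilon$, and
$\omega(\epsilon)/\epsilon\to\Lambda$ as $\epsilon\downarrow0$.
\end{lem}

\begin{proof}
For $G\in\cG$, Lemma \ref{twopoint} with $s=s_G$ gives a two-point
distribution $P\in\cG$ with $s_P=s_G$ and $\wh P'(s_G)\le\wh G'(s_G)$. So
$d_P\le d_G$. The first assertion follows by density and continuity. The
lower bound in \eqref{Lbounds} is the value of $1/d_G$ at $G=\delta_a$.

For the upper bound, let $X$ have distribution $G\in\cG^*$, and write
$s=s_G$, $d=d_G$, $Z=1-\e^{-sX}$. Then $\mathrm EZ=s$ and
$\mathrm EXZ=a-1+d$. By \eqref{jk} and \eqref{dk}, $\mathrm EZ^2\le2sd$,
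that is, $\mathrm E(Z-d)^2\le d^2$. The Cauchy--Schwarz inequality gives
\[
(a-1)(1-d)=\mathrm EX(Z-d)\le d\sqrt b.
\]
Hence $1/d\le1+\sqrt b/(a-1)=1+1/(\theta\sqrt q)$.

The inequality $\omega(\epsilon)\le\Lambda\epsilon$ follows from
\eqref{segment}. To prove the limit relation, fix $T>0$ and a distribution
$P\in\cG^*$ with second moment less than $b$. Let $P^\epsilon$ be its
dilation by the factor $(a-2\epsilon T)/(a-2\epsilon a)$. Put
$G_1=(1-2\epsilon)P^\epsilon+2\epsilon\delta_T$ and define $G_2$ by
\eqref{split}. For small $\epsilon$ both distributions lie in $\cG^*$, and
both tend weakly to $P$ as $\epsilon\downarrow0$. By \eqref{splitgap} and
bounded convergence,
\[
\liminf_{\epsilon\downarrow0}\frac{\omega(\epsilon)}\epsilon\ge
\frac{(1-\e^{-s_PT})^2}{d_P}.
\]
It remains to let $T\to\infty$ and to note that such $P$ are dense in
$\cG^*$.
\end{proof}

The upper bound in \eqref{Lbounds} grows with $\g_2$. To obtain a bound
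that is free of $\g_2$, put $\eta=\min\{\epsilon,1-\rho\}$, and let
$\Omega(\epsilon)$ be the root in $(0,1)$ of the equation
\begin{equation}\label{Omega}
1-s=(1-\eta)\exp\Big(-\frac s{1-\eta}\Big)+
\eta\exp\Big(-\frac{(1-\rho)s}{\rho\eta}\Big).
\end{equation}
Thus $\Omega(\epsilon)=s_{H_\eta}$, where
\begin{equation}\label{H}
H_\eta=(1-\eta)\delta_{1/(1-\eta)}+\eta\delta_{(a-1)/\eta}
\end{equation}
has mean $a$. Note that $H_\theta=\delta_a$.

\begin{lem}\label{meanonly}
If $G_1$ and $G_2$ have mean $\g_1$ and $\cK(G_1,G_2)\le\epsilon$, then
$|\gamma_{G_1}-\gamma_{G_2}|\le\Omega(\epsilon)$. For fixed $\mu$, $\g_1$
and $\epsilon$, we have $\omega(\epsilon)\uparrow\Omega(\epsilon)$ as
$\g_2\to\infty$. Further, $\Omega(\epsilon)\le\sqrt{3\epsilon}$, and for
fixed $\rho$ we have $\Omega(\epsilon)\sim\sqrt{2\epsilon}$ as
$\epsilon\downarrow0$.
\end{lem}

\begin{proof}
Let $s_1=s_{G_1}>s_2=s_{G_2}>0$. If $\epsilon\ge\theta$, then
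$s_1\le1-\ell=\Omega(\epsilon)$ by Jensen's inequality. Assume that
$\epsilon<\theta$ and put $p=1-\epsilon$. For $0\le x\le a$ define
\[
y=y(x)=\frac{a-px}\epsilon\ge x,\qquad
A_x=p\delta_x+\epsilon\delta_y,\qquad B_x=p\delta_x+\epsilon\delta_0,
\]
and write $u=u(x)=s_{A_x}$, $w=w(x)=s_{B_x}$. These functions are
continuous, and $u\ge w$.

Decompose $G_1=pN+\epsilon N'$, where $p\ov N=\max\{\ov G_1-\epsilon,0\}$
and $\epsilon\ov{N'}=\min\{\ov G_1,\epsilon\}$. Since $\ov N\le\ov G_1$,
the mean $m$ of $N$ is at most $a$. The mean of $N'$ is $y(m)$. Define $x$
by $\e^{-s_2x}=\wh N(s_2)$. By Jensen's inequality, $0\le x\le m$ and
\[
\wh N(s_1)\ge\wh N(s_2)^{s_1/s_2}=\e^{-s_1x},\qquad
\wh{N'}(s_1)\ge\e^{-s_1y(m)}\ge\e^{-s_1y(x)}.
\]
Therefore $\wh A_x(s_1)\le\wh G_1(s_1)=1-s_1$, and $u(x)\ge s_1$. On the
other hand, $\ov G_2\ge p\ov N$ gives
$1=\Phi_{G_2}(s_2)\ge p\Phi_N(s_2)=\Phi_{B_x}(s_2)$, and so $w(x)\le s_2$.
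Thus $s_1-s_2\le u(x)-w(x)$.

We now maximize $u-w$. Implicit differentiation and \eqref{dk} give, for
$0<x<a$,
\[
0\le u'=\frac{pu^2(\e^{-ux}-\e^{-uy})}{pk(ux)+\epsilon k(uy)}
\le\frac{u^2}{\e^{ux}-1-ux}.
\]
We have $w=0$ for $x\le1/p$, and in the same way
\[
w'=\frac{w^2}{\e^{wx}-1-wx},\qquad 1/p<x<a.
\]
The function $s\mapsto(\e^{sx}-1-sx)/s^2$ is increasing, so $u'\le w'$ for
$x>1/p$. Hence $u-w$ is greatest at $x=1/p$. There $A_x=H_\epsilon$ and
$u-w=\Omega(\epsilon)$. This proves the first assertion.

For the second, take $G_1=H_\eta$ and
\[
G_2=(1-\eta)\delta_{1/(1-\eta)}+(\eta-t)\delta_0+t\delta_{(a-1)/t},
\qquad0<t<\eta.
\]
These distributions are at distance at most $\eta$, and they belong to
$\cG^*$ when $b$ is large. As $t\downarrow0$, $G_2$ tends weakly to a
distribution with mean $1$, so $s_{G_2}\to0$. By \eqref{maxstar},
$\omega(\epsilon)$ is nondecreasing in $b$, and its limit is
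$\Omega(\epsilon)$.

With $x=1/(1-\eta)$ and $T=(a-1)/\eta$, equation \eqref{Omega} reads
$j(sx)/x=\eta(1-\e^{-sT})$. Convexity of $j$ and Taylor's formula give
\begin{equation}\label{jquad}
s^2/3\le j(s)\le j(sx)/x\le xs^2/2,\qquad0\le s\le1\le x.
\end{equation}
Hence $s=\Omega(\epsilon)\le\sqrt{3\eta}$. As $\epsilon\downarrow0$ we have
$j(sx)/x\sim s^2/2$, so $(sT)^2/(1-\e^{-sT})\sim2\eta T^2\to\infty$. It
follows that $sT\to\infty$ and $s^2\sim2\epsilon$.
\end{proof}

The last lemma shows that no further regime lies between those described
so far.

\begin{lem}\label{lower}
With $M(\epsilon)$ as in \eqref{order}, we have
$\omega(\epsilon)\ge M(\epsilon)/26$.
\end{lem}

\begin{proof}
Put $v=(1-q)/q$, so that $b=a^2(1+v)$. We distinguish two cases.

\emph{Case $v\le8$.} Put $v_0=\min\{v,1\}$ and suppose first that
$\epsilon\le v_0\theta^2/4$. Let
\[
T=\frac a\theta,\qquad x=\frac{a-2\epsilon T}{1-2\epsilon}\in[0,a],\qquad
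G_1=(1-2\epsilon)\delta_x+2\epsilon\delta_T,
\]
and define $G_2$ by \eqref{split}. Every mixture of $G_1$ and $G_2$ has
mean $a$ and second moment at most $a^2+4\epsilon T^2\le a^2(1+v_0)$. This
does not exceed $b$ or $2a^2$. By \eqref{rolski} with $q=1/2$ and by
\eqref{ell}, $s_t\ge\theta/2$, and so $s_tT\ge a/2$. From \eqref{dup} and
\eqref{splitgap},
\[
\omega(\epsilon)\ge\frac\epsilon\theta\,(1-\e^{-a/2})^2
\max\{\theta,1/a\}\ge\frac{2\epsilon}{13\theta}.
\]
To check the last step, note that $(1-\e^{-a/2})^2/a$ increases on $[1,2]$,
because $\e^{a/2}-1<a$ there, and that $(1-\e^{-1/2})^2>2/13$. For $a\ge2$
we use $\theta\ge1/2$ and $(1-\e^{-1})^2/2>2/13$.

Since $\sqrt q\ge1/3$, the bound obtained is at least $2M(\epsilon)/39$.
For $\epsilon>v_0\theta^2/4$, monotonicity of $\omega$ gives
$\omega(\epsilon)\ge v_0\theta/26\ge(1-q)\theta/26$.

\emph{Case $v>8$.} Suppose first that $\epsilon\le\theta^2/8$. Let
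\[
\eta=2\max\{\epsilon,\theta^2/v\}\le\theta^2/4,\qquad
x=\frac1{1-\eta}\le\min\{a,4/3\},\qquad T=\frac{a-1}\eta.
\]
Take $G_1=H_\eta$ from \eqref{H} and define $G_2$ by \eqref{split}. The
second moment of $G_2$ is at most
$x+2\eta T^2=x+2a^2\theta^2/\eta\le a^2(1+v)$, so both distributions lie in
$\cG^*$.

A mixture $G$ of the two has the form $(1-\eta)\delta_x+\kappa$, where the
measure $\kappa$ is carried by $[0,2T]$ and has mass $\eta$ and first
moment $\eta T$. Write $s=s_G$ and $m=\int(1-\e^{-sz})\dd\kappa(z)$. By
concavity,
\[
\tfrac12\eta(1-\e^{-2sT})\le m\le\eta.
\]
The equation for $s$ reads $j(sx)/x=m$, so $s^2\ge3m/2$ by \eqref{jquad}.
Since $\eta T^2\ge4$, we obtain $(sT)^2\ge3(1-\e^{-2sT})$. This forces
$sT\ge1$, because $3(1-\e^{-2z})>z>z^2$ for $0<z<1$. Next, \eqref{jk} and
\eqref{dk} give $sd_G\le j(sx)/x+m=2m$. Using $1/v\le9q/8$, we find that
\[
d_G\le\sqrt{8m/3}\le\sqrt{8\eta/3}\le\sqrt6\,
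\max\{\sqrt\epsilon,\theta\sqrt q\}.
\]
As $(1-\e^{-1})^2/\sqrt6>1/7$, formula \eqref{splitgap} yields
\[
\omega(\epsilon)\ge\frac17\min\Big\{\sqrt\epsilon,\
\frac\epsilon{\theta\sqrt q}\Big\}\ge\frac{M(\epsilon)}7.
\]
At $\epsilon=\theta^2/8$ the minimum equals $\theta/\sqrt8$, since $q<1/9$.
Hence for larger $\epsilon$ we have
$\omega(\epsilon)\ge\theta/(7\sqrt8)\ge M(\epsilon)/20$.
\end{proof}

Collecting the lemmas, we obtain the main result.

\begin{thm}\label{main}
Let $\mu\g_1>1$, $\g_2>\g_1^2$ and $0<\epsilon\le1$.

\textup{(a)} If $\epsilon<\max\{q,1-q\}$, then
\[
\omega(\epsilon)=\max_{(G_1,G_2)\in\mathcal E(\epsilon)}
(\gamma_{G_2}-\gamma_{G_1})<(1-q)(1-\ell),
\]
where $\mathcal E(\epsilon)$ is the family \eqref{pairs}. Otherwise
$\omega(\epsilon)=(1-q)(1-\ell)$.

\textup{(b)} With $\Lambda$ and $\Omega$ given by \eqref{Lambda} and
\eqref{Omega},
\[
\omega(\epsilon)\le\min\{\Lambda\epsilon,\Omega(\epsilon)\},\qquad
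\lim_{\epsilon\downarrow0}\frac{\omega(\epsilon)}\epsilon=\Lambda>1,\qquad
\lim_{\g_2\to\infty}\omega(\epsilon)=\Omega(\epsilon).
\]
Thus $\Lambda$ is the best Lipschitz constant, and $\Omega(\epsilon)$ is
the best bound that does not depend on $\g_2$.

\textup{(c)} We have
\[
\frac1{26}\le
\frac{\omega(\epsilon)}{\min\big\{\epsilon/((1-\rho)\sqrt q),\
\sqrt\epsilon,\ (1-\rho)(1-q)\big\}}\le2.
\]
\end{thm}

\begin{proof}
By \eqref{rolski} and \eqref{maxstar}, $\omega(\epsilon)\le(1-q)(1-\ell)$,
with equality if and only if the pair $(\delta_a,G_{\max})$ is admitted in
\eqref{maxstar}. Together with \eqref{threshold} and Lemma
\ref{reduction}, this gives (a). Part (b) is contained in Lemmas
\ref{lipschitz} and \ref{meanonly}. The lower bound in (c) is Lemma
\ref{lower}. The upper bound follows from \eqref{three}, since
$\Lambda\le2/(\theta\sqrt q)$, $\Omega(\epsilon)\le\sqrt{3\epsilon}$ and
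$1-\ell\le2\theta$.
\end{proof}

\begin{rem}
The first relation in \eqref{claim} cannot be restored by an absolute
factor. By (c) and \eqref{ell}, the ratio $\Lambda/(1-\ell)$ has order
$(1-\rho)^{-2}q^{-1/2}$. By (a), the second relation in \eqref{claim} fails
exactly when $1-q\le\epsilon<q$. The argument in \cite{A08} passes from the
closeness of $\wh G_1$ and $\wh G_2$ to a class of distributions with small
variance. That step is not valid, since two close distributions may both
have a large variance.
\end{rem}

When one of the two distributions is given, the bounds can be made exact
for that distribution. Put
\[
\cB=\{G\in\cG:\cK(G,F)\le\epsilon\},\qquad
\cB^*=\{G\in\cG^*:\cK(G,F)\le\epsilon\}.
\]

\begin{thm}\label{centre}
Let $F$ be a distribution on $[0,\infty)$ such that $\cK(G_0,F)<\epsilon$
for some $G_0\in\cG$; this always holds if $F\in\cG$. Let $F^-$ and $F^+$
be the distributions of Lemma \ref{band} for the moments $\g_1$, $\g_2$.
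Then $\cB^*$ is the weak closure of $\cB$, and for every $\mu>1/\g_1$
\[
\inf_{G\in\cB}\gamma_G=\gamma_{F^-},\qquad
\max_{G\in\cB}\gamma_G=\gamma_{F^+}.
\]
\end{thm}

\begin{proof}
The set $\cB^*$ is closed. Given $G\in\cB^*$, choose a distribution $R$
with mean $a$ such that $(1-t)G+(t-t^2)G_0+t^2R$ has second moment $b$. The
distance of this mixture from $F$ is at most
$(1-t)\epsilon+t\cK(G_0,F)+t^2$, which is less than $\epsilon$ for small
$t>0$. The mixture tends weakly to $G$, so $\cB$ is dense in $\cB^*$. Since
$F^-\in\cB^*$ and $F^+\in\cB$, the two equalities follow from
\eqref{sandwich}, \eqref{sign} and the continuity of the root.
\end{proof}

\begin{rem}
The moments of $F$ are not restricted in Theorem \ref{centre}. So $F$ may
be the empirical distribution of $N$ independent observations from an
unknown $G\in\cG$, where $\g_1$ and $\g_2$ are known. Massart's inequality
\cite{Massart} states that
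$\mathrm P\{\cK(G,F)\ge\epsilon\}\le2\e^{-2N\epsilon^2}$. Hence, with
probability at least $1-2\e^{-2N\epsilon^2}$, the theorem applies and
$\gamma_{F^-}\le\gamma_G\le\gamma_{F^+}$.
\end{rem}

\section{Bounds for characteristics of large loss systems}\label{sec3}

\subsection{The $GI/M/1/n$ system}\label{sec3.1}
Consider a single-server system with interarrival distribution $G$, service
rate $\mu$ and $n\ge1$ places, including the place in service. Let
$\Pl(n;G)$ be the stationary loss probability. For fixed $G$ it is known
that $\Pl(n;G)\sim d_G\gamma_G^n$; see \cite{A02}. We need this relation
uniformly in $G$, and we obtain it by the standard exponential change of
measure.

\begin{lem}\label{uniform}
For $G\in\cG^*$ and $n\ge1$ we have
$d_G\gamma_G^n\le\Pl(n;G)\le\gamma_G^n$. As $n\to\infty$,
\[
\Pl(n;G)=d_G\gamma_G^n\big(1+O(1/n)\big)
\]
uniformly in $G\in\cG^*$.
\end{lem}

\begin{proof}
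Write $\gamma=\gamma_G$, $d=d_G$ and $r(z)=\wh G(1-z)=\sum r_iz^i$. Let
$p_i$ be the stationary probability that an arrival finds $i$ free places.
The balance equations
\[
p_i=p_0r_i+\sum_{h=1}^{i+1}p_hr_{i+1-h},\qquad0\le i<n,
\]
show that $p_i/p_0$ is the coefficient of $z^i$ in $(1-z)r(z)/(r(z)-z)$ for
$0\le i\le n$. Summing over $i$, we see that $1/\Pl(n;G)=1/p_0$ is the
coefficient of $z^n$ in $r(z)/(r(z)-z)$.

The function $f(z)=r(\gamma z)/\gamma$ is a probability generating function
with mean $1-d<1$, and $f''(1)\le b$. By the Pollaczek--Khinchine formula,
$d(1-z)f(z)/(f(z)-z)$ is the generating function of a nonnegative integer
random variable $Y$ with
\[
\mathrm P\{Y=0\}=d,\qquad
\mathrm EY=1-d+\frac{f''(1)}{2d}\le1+\frac{b\Lambda}2.
\]
The coefficient of $z^n$ in $f(z)/(f(z)-z)$ equals both
$\gamma^n/\Pl(n;G)$ and $\mathrm P\{Y\le n\}/d$. Thus
$\Pl(n;G)=d\gamma^n/\mathrm P\{Y\le n\}$. The inequalities follow at once,
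and the asymptotic relation follows from Markov's inequality.
\end{proof}

\begin{prop}\label{loss}
Under the assumptions of Theorem \ref{centre}, for all $G\in\cB$ and
$n\ge1$,
\[
\Lambda^{-1}\gamma_{F^-}^n\le\Pl(n;G)\le\gamma_{F^+}^n.
\]
As $n\to\infty$ with $F$ and $\epsilon$ fixed,
\[
\inf_{G\in\cB}\Pl(n;G)\sim d_{F^-}\gamma_{F^-}^n,\qquad
\sup_{G\in\cB}\Pl(n;G)\sim d_{F^+}\gamma_{F^+}^n.
\]
\end{prop}

\begin{proof}
The inequalities follow from Lemmas \ref{lipschitz} and \ref{uniform} and
Theorem \ref{centre}. For the asymptotic relations, Lemma \ref{uniform}
allows us to replace $\Pl(n;G)$ by $d_G\gamma_G^n$. By continuity we may
then replace $\cB$ by the compact set $\cB^*$, on which \eqref{sandwich}
remains true. Let $G_n$ maximize $d_G\gamma_G^n$ there. Then
\[
d_{F^+}\gamma_{F^+}^n\le d_{G_n}\gamma_{G_n}^n\le d_{G_n}\gamma_{F^+}^n.
\]
Since $\Lambda^{-1}\le d_G\le1$, we have $\gamma_{G_n}\to\gamma_{F^+}$. If
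$G$ is a limit point of $G_n$, then $\wh G\le\wh F^+$ on $(0,\infty)$, with
equality at $s_G=s_{F^+}$. The derivatives therefore agree at this point,
and $d_G=d_{F^+}$. Hence $d_{G_n}\to d_{F^+}$, which proves the relation
for the supremum. For the infimum we take minimizers, use $F^-$, and
reverse the inequalities.
\end{proof}

\subsection{The buffer models}\label{sec3.2}
Two further models are considered in \cite{A08}. In the $M/GI/1$ buffer
model with load greater than $1$, the relevant root solves
$z=\wh B(\lambda-\lambda z)$, where $B$ is the service time distribution
and $\lambda$ is the arrival rate. Theorems \ref{main} and \ref{centre}
apply to it with $\lambda$ in place of $\mu$.

In the model with priorities and departures in groups of $C$, the relevant
root $\alpha_G\in(0,1)$ solves
\begin{equation}\label{priority}
z=\frac{p\,\wh G(\mu-\mu z^C)}{1-(1-p)\wh G(\mu-\mu z^C)},
\end{equation}
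where $0<p\le1$ is the proportion of customers in the priority classes
considered, and $C\mu\g_1>p$. The right-hand side is a probability
generating function with mean greater than $1$. It exceeds $z$ on
$[0,\alpha_G)$ and is less than $z$ on $(\alpha_G,1)$. It also increases
with $\wh G$. Hence $\alpha_G$ is weakly continuous on $\cG^*$ and monotone
in $\wh G$. Neither \eqref{sandwich} nor the density of $\cB$ in $\cB^*$
involves $\mu$. So, under the assumption on $F$ in Theorem \ref{centre},
\[
\inf_{G\in\cB}\alpha_G=\alpha_{F^-},\qquad
\max_{G\in\cB}\alpha_G=\alpha_{F^+}.
\]
The same two distributions are thus extremal for all priority classes.

\section{Continuity of the loss probability near the $M/M/1/n$ system}
\label{sec4}

We now take $F(x)=1-\e^{-\lambda x}$ with $\rho=\lambda/\mu<1$, and we
assume that $\g_1=1/\lambda$ and $\g_2\ge2/\lambda^2$. Then $F\in\cG^*$,
$\gamma_F=\rho$ and $d_F=1-\rho$. The assumption of Theorem \ref{centre}
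holds for every $\epsilon>0$, because $(1-t)F+tR\in\cG$ for small $t$ and a
suitable $R$. The continuity bounds of \cite{A08} rest on the estimate
$|\gamma_G-\rho|\le(1-\ell)\epsilon$. The correct coefficient is the
following one.

\begin{prop}\label{exponential}
Under these assumptions, as $\epsilon\downarrow0$,
\[
\gamma_{F^\pm}=\rho\pm\frac\epsilon{1-\rho}+o(\epsilon).
\]
If $n\to\infty$ and $n\epsilon\to c\in[0,\infty)$, then the supremum and
the infimum over $G\in\cB$ of $\Pl(n;G)/((1-\rho)\rho^n)$ tend to
$\exp\{c/(\rho(1-\rho))\}$ and $\exp\{-c/(\rho(1-\rho))\}$, respectively.
\end{prop}

\begin{proof}
As $\epsilon\downarrow0$, we have $s_G\to\theta$ and $d_G\to\theta$
uniformly on the convex set $\cB^*$, which contains $F$. So \eqref{segment}
gives $|\gamma_{F^\pm}-\rho|\le\epsilon/\theta+o(\epsilon)$.

For the converse, fix $T>1$. Choose a smooth function $\varphi$ with
compact support in $(0,\infty)$ such that $|\varphi|\le1$, $\varphi=1$ on
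$[1/T,T]$, and $\int\varphi\dd x=\int x\varphi\dd x=0$. The last two
conditions can be met by adding to a bump function a small correction
spread over a long, distant interval. For small $\epsilon$ the functions
$\ov F\mp\epsilon\varphi$ are the tails of distributions $G_\pm$. These
have the same first two moments as $F$, and so they belong to $\cB^*$. By
\eqref{segment},
\[
\gamma_{G_\pm}=\rho\pm\frac\epsilon\theta\int_0^\infty
\theta\e^{-\theta x}\varphi(x)\dd x+o(\epsilon).
\]
The integral is at least $2(\e^{-\theta/T}-\e^{-\theta T})-1$, which tends
to $1$ as $T\to\infty$. Since $\gamma_{F^-}\le\gamma_{G_-}$ and
$\gamma_{G_+}\le\gamma_{F^+}$, the first assertion follows. The second
follows from the first, Theorem \ref{centre}, Lemma \ref{uniform} and the
uniform convergence $d_G\to\theta$.
\end{proof}

\end{document}
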